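# A Short Convergence Proof for Minimum Mean Cycle Cancelling in Nonlinear Multicommodity Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorem of Ouorou and Mahey [8]. For multicommodity flow problems with convex, continuously differentiable barrier costs on the arcs, every limit point of their cycle cancelling method is optimal when the commodities are examined cyclically. The proof follows one number per commodity, a sum of powers of the absolute mean costs of its negative feasible cycles. Each round reduces this number by a fixed factor, up to an error tending to zero. No duality, Kuhn-Tucker conditions or extraction of subsequences is needed.

**Key words:** Multicommodity flows, minimum mean cycles, separable convex costs, convergence.

## 1 Introduction

Routing in congested networks leads to multicommodity flow problems in which each arc has a convex cost depending on its total flow. Cancelling minimum mean cycles is a natural way to solve them. It was introduced by Goldberg and Tarjan [3] for one commodity with linear costs, carried over to separable convex costs by Karzanov and McCormick [4], and extended to several commodities by Ouorou and Mahey [8]. The main result of [8], its theorem 2, asserts that all limit points of the resulting method are optimal.

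The argument in [8] constructs node prices by linear programming duality. It uses them to verify the Kuhn-Tucker conditions and to show that a step does not increase the *absolute mean* of the commodity being moved. It then passes to subsequences along which the cost drops by at least a constant times the step length $\varepsilon_t$, and concludes that the cost would tend to $-\infty$. This conclusion requires $\sum_t\varepsilon_t=\infty$, which is not established there. Indeed, the main difficulty is that an almost empty arc can cut a step short, however negative the cycle is.

We know of no other convergence proof for this method. (Cycle-based methods for piecewise convex costs appear in [2], whose proofs we have not consulted.) In related settings, steps that hit a bound are handled by combinatorial arguments over a block of consecutive iterations. See [3, 5] for linear flows and Lin [6] for decomposition methods for support vector machines; rates for the latter methods are given in [7].

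Our aim is to give a complete proof by looking at one step at a time. A step that is cut short makes the most negative cycle, in mean, infeasible. Any cycle that it makes feasible is less negative by a fixed factor. If the absolute mean costs are raised to a high enough power, the one cycle lost outweighs all the cycles gained.

Two ingredients are classical, and we prove them again in a few lines. Proposition 1 is the description of minimum mean cycles as steepest descent directions in the 1-norm (see [1, lemma 4]). Proposition 2 uses the device of adding two cycles and deleting opposite arcs, as in Korte and Vygen's analysis of the linear method [5, chapter 9]. Replacing a maximum by a power sum is also a standard device. Our contribution is to apply it to the set of feasible cycles, where it gives convergence directly.

Section 2 states the problem and the assumptions. Section 3 obtains the optimality criterion from a single inequality. Section 4 describes the method and proves its convergence.

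## 2 The Nonlinear Multicommodity Flow Problem

Consider a directed network with $m\ge2$ nodes, $n$ arcs and node-arc incidence matrix $M$. Commodity $k=1,\dots,K$ sends $r_k\ge0$ units from its origin to its destination. The vector $b_k$ equals $1$ at the origin, $-1$ at the destination and $0$ elsewhere. Writing $x_k\in\mathbb R^n$ for the flow of commodity $k$ and $x=(\xi,x_1,\dots,x_K)$, the problem is

$$
(P)\qquad
\begin{cases}
\min & f(x)=\sum_{j=1}^n f_j(\xi_j)\\
\text{s.t.} & \xi_j=\sum_k x_{kj},\quad \xi_j<c_j,\quad j=1,\dots,n,\\
& Mx_k=r_kb_k,\quad x_k\ge0,\quad k=1,\dots,K.
\end{cases}
$$

Throughout, we assume that (P) is feasible and that, for every arc $j$,

**(A)** $0<c_j\le+\infty$, the function $f_j$ is convex and continuously differentiable on $[0,c_j)$, and $f_j(u)\to+\infty$ as $u\to c_j$.

This is the barrier hypothesis of [8] in precise form. It covers the delay function $u/(c_j-u)$. It also covers everywhere finite costs that rise steeply beyond a nominal capacity: the problem is then treated as uncapacitated, as in [8], and we take $c_j=+\infty$. The costs need not be monotone or strictly convex, and their derivatives need not be Lipschitz.

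By (A), each $f_j$ is bounded below. Hence an upper bound on $f(x)$ confines each $\xi_j$ to a compact subinterval of $[0,c_j)$. Since $0\le x_{kj}\le\xi_j$, the sublevel sets of $f$ in the feasible set are compact.

## 3 Optimality Criterion

A *cycle* $\gamma$ is a simple cycle of the underlying undirected graph, together with a direction of traversal. It has $|\gamma|\le m$ arcs, divided into forward arcs $\gamma^+$ and backward arcs $\gamma^-$. Its vector $\Gamma(\gamma)$ equals $1$ on $\gamma^+$, $-1$ on $\gamma^-$ and $0$ elsewhere, so $M\Gamma(\gamma)=0$. The cycle is *$k$-feasible* at $x$ if $x_{kj}>0$ for all $j\in\gamma^-$. The set $\Lambda_k(x)$ of such cycles depends only on $x_k$.

Let $g(x)$ be the vector of marginal costs $f_j'(\xi_j)$. We define the *gain* of a cycle and the *$k$-absolute mean* by

$$
a(x,\gamma)=\max\Big(0,\,-\frac{g(x)\cdot\Gamma(\gamma)}{|\gamma|}\Big),
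\qquad
\lambda_k(x)=\max_{\gamma\in\Lambda_k(x)}a(x,\gamma),
$$

with $\lambda_k(x)=0$ if $\Lambda_k(x)$ is empty. When $\lambda_k(x)>0$, the cycles attaining this maximum are the *$k$-minimum mean cycles*.

**Proposition 1** *Let $x$ be feasible. If $Md=0$, and $d_j\ge0$ whenever $x_{kj}=0$, then*

$$
-g(x)\cdot d\le\lambda_k(x)\,\|d\|_1. \tag{1}
$$

**Proof.** Orient the arcs in the support of $d$ according to the sign of $d$. If $d\ne0$, flow conservation gives a cycle following these orientations. Subtracting the largest multiple of its vector that reverses no sign shrinks the support. By repetition, $d=\sum_i\alpha_i\Gamma(\gamma_i)$, where $\alpha_i>0$ and every nonzero entry of $\Gamma(\gamma_i)$ has the sign of the corresponding entry of $d$.

Each $\gamma_i$ is therefore $k$-feasible, and $\|d\|_1=\sum_i\alpha_i|\gamma_i|$. Now add the inequalities $-g(x)\cdot\Gamma(\gamma_i)\le\lambda_k(x)|\gamma_i|$ with weights $\alpha_i$. $\square$

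The optimality criterion of [8] follows at once.

**Theorem 1** *Under (A), any feasible $x$ and $y$ satisfy*

$$
f(x)-f(y)\le\sum_k\lambda_k(x)\,\|y_k-x_k\|_1. \tag{2}
$$

*A feasible $x$ is optimal if and only if all the $\lambda_k(x)$ vanish.*

**Proof.** Convexity gives $f(x)-f(y)\le-\sum_k g(x)\cdot(y_k-x_k)$. Applying (1) to each $d=y_k-x_k$ proves (2), and hence sufficiency. Conversely, if $\lambda_k(x)>0$, moving a little of commodity $k$ around a $k$-minimum mean cycle preserves feasibility and lowers $f$. $\square$

## 4 The Cancelling Cycles Method

The method of [8] starts from any feasible $x^0$ and examines the commodities in cyclic order.

**Cancelling Cycles Method (CCM), iteration $t$**

1. Let $k$ be the next commodity and $\lambda=\lambda_k(x^t)$. If $\lambda=0$, set $x^{t+1}=x^t$ and end the iteration.
2. Choose any $k$-minimum mean cycle $\gamma$ and write $\Gamma=\Gamma(\gamma)$. For $j\in\gamma$, and $s\ge0$ with $\xi^t_j+s\Gamma_j\in[0,c_j)$, put
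$$h_j(s)=\Gamma_j\,\big[f_j'(\xi_j^t+s\Gamma_j)-f_j'(\xi_j^t)\big].$$
Let $\varepsilon_j$ be any solution of $h_j(\varepsilon_j)=\lambda$, or $+\infty$ if there is none.
3. Obtain $x^{t+1}$ by adding $\varepsilon\Gamma$ to $x_k^t$ and to $\xi^t$, where
$$\varepsilon=\min\Big(\min_{j\in\gamma}\varepsilon_j,\ \min_{j\in\gamma^-}x^t_{kj}\Big).$$

We count idle examinations as iterations, and we repeat the last iterate forever where [8] would stop. These conventions only repeat terms of the sequence. See also remark 1 on the indexing in step 3.

Each $h_j$ is continuous and nondecreasing, with $h_j(0)=0$. Since $g(x^t)\cdot\Gamma=-\lambda|\gamma|$, moving $s$ units around $\gamma$ lowers the cost by

$$
\sum_{j\in\gamma}\int_0^s\big(\lambda-h_j(u)\big)\,du. \tag{3}
$$

The step is well defined and preserves feasibility. On a forward arc with finite $c_j$, (A) makes $f_j'$ unbounded above, so $\varepsilon_j$ is finite and $\xi_j^t+\varepsilon_j<c_j$. If $\varepsilon$ were infinite, all arcs of $\gamma$ would be forward with $c_j=+\infty$, and (3) would be positive for all $s>0$, contrary to (A).

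We need two facts about a step. The first concerns the cycles that it makes feasible. Put $\theta=1-2/m$, so that $0\le\theta<1$.

**Proposition 2** *If $\gamma'\in\Lambda_k(x^{t+1})\setminus\Lambda_k(x^t)$, then $a(x^t,\gamma')\le\theta\,\lambda_k(x^t)$.*

**Proof.** Iteration $t$ must have moved commodity $k$ around a cycle $\gamma$ of gain $\lambda=\lambda_k(x^t)>0$. The cycle $\gamma'$ has at least one backward arc $j$ with $x^t_{kj}=0$. Every such arc has received flow, so it is forward in $\gamma$. Hence $d=\Gamma(\gamma)+\Gamma(\gamma')$ satisfies the hypotheses of proposition 1 at $x^t$, and $\|d\|_1\le|\gamma|+|\gamma'|-2$. By (1),

$$
\lambda|\gamma|-g(x^t)\cdot\Gamma(\gamma')\le\lambda\,(|\gamma|+|\gamma'|-2).
$$

Subtract $\lambda|\gamma|$, divide by $|\gamma'|$, and use $|\gamma'|\le m$. $\square$

The second fact is that the marginal costs eventually change very little in one step. Put $\delta_t=\|g(x^{t+1})-g(x^t)\|_\infty$.

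**Proposition 3** *The costs $f(x^t)$ are nonincreasing, the vectors $g(x^t)$ are bounded, and $\delta_t\to0$.*

**Proof.** Since $\varepsilon\le\varepsilon_j$, all integrands in (3) are nonnegative on $[0,\varepsilon]$. Thus $f(x^t)$ is nonincreasing, and each $\xi^t_j$ stays in a compact interval $I_j\subset[0,c_j)$. On $I_j$, the derivative $f_j'$ is bounded and uniformly continuous.

Given $\eta>0$, choose $\sigma>0$ such that $|f_j'(u)-f_j'(v)|\le\eta$ for all $j$ and all $u,v\in I_j$ with $|u-v|\le\sigma$. If $\delta_t\ge2\eta$, some arc of the cancelled cycle has $\lambda\ge h_j(\varepsilon)\ge2\eta$. Then $\varepsilon>\sigma$, and $\lambda-h_j\ge\eta$ on $[0,\sigma]$. By (3), the cost drops by at least $\sigma\eta$. As $f$ is bounded below, this happens only finitely often. $\square$

We can now prove the convergence theorem.

**Theorem 2** *Assume (A), and let $\{x^t\}$ be generated by CCM from any feasible point, with the commodities examined cyclically. Then $\lambda_k(x^t)\to0$ for every $k$, and every limit point of $\{x^t\}$ is optimal for (P).*

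**Proof.** Let $N\ge1$ be an upper bound on the number of cycles, and choose an integer $p\ge1$ with $N\theta^p\le\frac12$. Fix $k$, write $\mu_t=\lambda_k(x^t)$, and define

$$
\Phi_t=\sum_{\gamma\in\Lambda_k(x^t)}a(x^t,\gamma)^p,
\qquad\text{so that}\qquad
\mu_t^p\le\Phi_t\le N\mu_t^p .
$$

Each $a(x,\gamma)^p$ is a function of $g(x)$ alone, uniformly continuous on bounded sets. By proposition 3, $\Phi_t$ is bounded and, as $t\to\infty$,

$$
\Phi_{t+1}=\sum_{\gamma\in\Lambda_k(x^{t+1})}a(x^t,\gamma)^p+o(1). \tag{4}
$$

If iteration $t$ examines another commodity, then $\Lambda_k$ does not change, and $\Phi_{t+1}=\Phi_t+o(1)$.

Suppose it examines $k$, and compare the sum in (4) with $\Phi_t$. By proposition 2, the new terms total at most $N\theta^p\mu_t^p\le\frac12\mu_t^p$. There are two cases.

- The step reduces $x_{kj}$ to zero on a backward arc. Then the cancelled cycle leaves $\Lambda_k$, and its term $\mu_t^p$ disappears.
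- Otherwise, either $\mu_t=0$ or $\varepsilon=\varepsilon_j$ for some $j$. Then $\mu_t\le\delta_t$, so $\frac12\mu_t^p\le-\frac12\mu_t^p+\delta_t^p$.

In both cases,

$$
\Phi_{t+1}\le\Phi_t-\tfrac12\mu_t^p+o(1)\le\Big(1-\frac1{2N}\Big)\Phi_t+o(1).
$$

Commodity $k$ is examined once in any $K$ consecutive iterations. Therefore

$$
\Phi_{t+K}\le\Big(1-\frac1{2N}\Big)\Phi_t+o(1).
$$

Taking upper limits gives $\limsup\Phi_t=0$, so $\lambda_k(x^t)\to0$.

Finally, the iterates lie in a compact sublevel set. Any limit point $\bar x$ is thus feasible, and (2) gives $f(\bar x)=\lim f(x^t)\le f(y)$ for every feasible $y$. $\square$

**Remark 1** In the text of [8] available to us, the first minimum in step 3 is indexed by $\gamma^+$. We read this as a misprint for $\gamma$: equation (13) of [8] defines $\varepsilon_j$ on backward arcs too, and its inequality (15) and proposition 2 rely on $\varepsilon\le\varepsilon_j$ there. Without those arcs the method is not even a descent method. Take two parallel arcs with costs $u+u^2/4$ and $u^2$, and one unit of flow on the second. The step would move the whole unit and raise the cost from $1$ to $5/4$.

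**Remark 2** The cyclic order enters only in the passage from one iteration to $K$ iterations. The same proof applies whenever there is a fixed $B$ such that every commodity is examined in any $B$ consecutive iterations.

## 5 Conclusion

For continuously differentiable convex barrier costs, the convergence of CCM follows from flow decomposition, uniform continuity of the marginal costs, and the contraction of one power sum. Inequality (1) supplies both the optimality criterion and the bound on newly feasible cycles. The interaction between commodities, which prevents the absolute means from being monotone, appears only as the vanishing error in (4).

Since $N$ may be exponential in the size of the network, the argument does not settle the question of a polynomial bound raised in [8]. We have not treated the cancel and tighten variant of that paper.
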